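# On weight normalisation and the global convergence of deep Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that off-policy Q-learning converges from every initialisation for a class of nonlinear residual networks of any depth and width. All layers share one learning rate, and there is no target network, projection or regulariser. The decision process is finite. The network embeds nearly orthogonal state-action codes and passes them through weight-normalised residual blocks, which may also read arbitrary observations. With a small constant learning rate $\alpha$, the mean squared error of the last iterate falls to $O(\alpha)$, and in deterministic environments the values converge almost surely to the optimum. With regularly decreasing learning rates we find a dichotomy: convergence in time average holds for all such problems if and only if the rates are *not* square summable. The classical Robbins–Monro schedules are therefore the ones that can fail.

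## 1 Introduction

Q-learning with a lookup table converges on every finite Markov decision process [23, 25]. Once parameters are shared between states it can diverge, even if the model is linear and represents the optimal values exactly [4]. Nonlinear models can diverge on-policy as well [24]. Deep Q-learning nevertheless works in practice [19], and normalisation and skip connections make it more stable [14, 15, 16]. This raises a basic question. *Is there a class of deep nonlinear networks on which the unmodified off-policy algorithm finds the optimal values, wherever it is started?*

To our knowledge the question has remained open. Existing theory has three limitations.

1. *It stays close to a linear model.* The main guarantees for neural Q-learning take the width large, so that the tangent kernel barely changes [9, 21, 26].
2. *It changes the algorithm or restricts the problem.* Proofs use projections, target networks or penalties, or assume a small discount or a behaviour policy compatible with the greedy policy [9, 12, 13, 14, 21, 26].
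3. *It does not account for the growth of weight norms.* This growth affects the performance of normalised agents [17], but it is absent from the differential equation through which Q-learning is usually analysed [6].

We start from an idea of MacDonald, Valmadre, Saratchandran and Lucey [18], developed for supervised learning. Normalisation bounds the derivatives of a network from above, skip connections around contractive branches bound its Jacobian from below, and both bounds hold on all of parameter space. Q-learning does not descend a loss, so these bounds must be used differently here. Our contributions are as follows.

1. We split each update into a nearly tabular step, whose size is controlled by the skip connections, and an interference term, which is controlled by the angle through which the normalised weights turn. The sum of the squared angles grows only logarithmically.
2. We deduce a finite-time error bound from every initialisation, for every discount and every sufficiently exploratory behaviour, including $\epsilon$-greedy (Theorem 5.1). This answers the question for finite decision processes.
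3. We construct a five-state problem on which the error stays large until $\sum_t\alpha_t^2$ passes a threshold (Theorem 5.3). With the upper bound, this characterises the vanishing learning rates that guarantee convergence (Corollary 5.4).

## 2 Background

We first fix the algorithm and describe the obstacle to its convergence. Earlier work is then easier to compare.

### 2.1 Q-learning and exploration

Consider a finite Markov decision process (MDP) with discount $\gamma\in[0,1)$, rewards of finite variance, and $N$ state-action pairs, indexed by $i$ and $j$. Its optimal action-value function satisfies
$$Q^*(i)=\mathbb E\big[r+\gamma\max_aQ^*(s',a)\,\big|\,i\big].$$
Let $\sigma^2$ be the largest conditional variance of the quantity inside this expectation. A deterministic MDP has $\sigma=0$.

Let $\mathcal F_t$ be the history before step $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. At step $t$ a *sampler* chooses a pair $i_t$, possibly at random and using the history. Given $\mathcal F_t$ and $i_t$, the reward $r_t$ and next state $s'_t$ are drawn from the MDP.

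**Definition 2.1.** Let $n\in\mathbb N$ and $q>0$. A sampler is **$(n,q)$-exploring** if, for all $t$ and $i$,
$$\mathbb E_t\,\#\{u:\ t\le u<t+n,\ i_u=i\}\ge qn .$$

Summing over $i$ shows that $q\le1/N$. The definition imposes no relation between the sampler and the greedy policy.

For a model $Q_\omega$ with parameters $\omega$, write $Q_t=Q_{\omega_t}$. Q-learning with deterministic learning rates $\alpha_t>0$ is the iteration
$$\delta_t=r_t+\gamma\max_aQ_t(s_t',a)-Q_t(i_t),\qquad \omega_{t+1}=\omega_t+\alpha_t\delta_t\nabla_\omega Q_t(i_t).\tag{1}$$
The classical tabular theorems assume the Robbins–Monro conditions $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

### 2.2 Application to parameterised models

To first order, (1) changes $Q_t(j)$ by $\alpha_t\delta_t\Theta_t(j,i_t)$, where
$$\Theta_t(j,i)=\langle\nabla_\omega Q_t(j),\nabla_\omega Q_t(i)\rangle$$
is the tangent kernel. Its diagonal moves the sampled value towards the Bellman target. Its other entries disturb values that were not sampled. We call this effect *interference*.

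In supervised learning a positive definite kernel ensures progress. Here it does not. In Baird's counterexample every state has a private weight, yet one additional shared weight causes divergence (Example A.4). A proof must therefore control interference even when the model contains a full lookup table.

## 3 Related works

Cai et al. [9] and Xu and Gu [26] analyse wide networks projected onto a ball about initialisation. Their Q-learning results assume a condition relating the behaviour and greedy policies. Sirignano and Spiliopoulos [21] treat an infinite-width limit for small discounts or finite horizons. Lazy and mean-field limits are also studied in [2, 27], and target networks in [12, 13]. Several of these works allow infinite state spaces, which we do not.

Achiam et al. [1] show that a first-order approximation of the expected update contracts when the tangent kernel is sufficiently diagonal. Brandfonbrener and Bruna [8] prove convergence of on-policy expected dynamics when the kernel is well conditioned relative to the reversibility of the chain. We restrict only the first layer's contribution to the kernel. The other layers may dominate it by any factor at initialisation.

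The closest result on normalisation is that of Gallici et al. [14], who show that layer normalisation with an $\ell_2$ penalty stabilises off-policy temporal-difference learning in sufficiently wide networks. The penalty alters the fixed-point equation. Our theorem needs neither large width nor a penalty, and its limit is $Q^*$.

The growth of scale-invariant weights under gradient steps was noted by Salimans and Kingma [20]. Arora, Li and Lyu [3] used it to prove convergence to stationary points of a loss, and Proposition 4.4 is an angular form of their argument. Lyle et al. [17] study the resulting decay of effective learning rates in deep reinforcement learning. Two-timescale networks [11] impose a related separation of rates by hand.

The use of $\ell_p$ norms as Lyapunov functions for maximum-norm contractions comes from [7, 10]. Our counterexample borrows the idea of rotation on a cycle from Tsitsiklis and Van Roy [24]. Unlike theirs, our model also has a trainable weight for every state.

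## 4 Formal framework

We write $\|\cdot\|_\infty$ for the maximum norm over pairs, and $\|\cdot\|$ for Euclidean and operator norms. Fix $\varepsilon>0$ and let $\nu(z)=z/\sqrt{\varepsilon+\|z\|^2}$, which is RMS normalisation up to scale. Examples are in Appendix A and all proofs are in Appendix B.

**Definition 4.1.** Give each pair $i$ a nonzero *code* vector $x_i$ and an arbitrary *observation* $o_i$. A **normalised residual Q-network** has parameters $\omega=(E,\theta_1,\dots,\theta_M)$, where $E$ is a matrix and the $\theta_k$ are nonzero vectors. With $\hat\theta=(\theta_k/\|\theta_k\|)_{k=1}^M$, it computes
$$z^0=Ex_i,\qquad z^l=I_lz^{l-1}+G_l\big(\hat\theta,\nu(z^{l-1}),o_i\big)\quad(1\le l\le L),\qquad Q_\omega(i)=z^L\in\mathbb R .$$
Each $I_l$ is a fixed matrix with orthonormal rows. Each $G_l(\cdot,\cdot,o_i)$ is a $C^2$ map between Euclidean spaces. The branch $z\mapsto G_l(\hat\theta,\nu(z),o_i)$ is $c_l$-Lipschitz for all $\theta$ and $i$, with $c_l<1$.

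The groups $\theta_k$ may be rows, filters or whole matrices. The bound $c_l<1$ concerns only the residual stream. A branch may be arbitrarily sensitive to its weights and to the observation.

This architecture is adapted from [18]. We leave the first layer unnormalised, normalise the other weights exactly, and normalise the input of each branch.

Let $f_i(z,\theta)$ be the output for pair $i$ when $z^0=z$, and set
$$A_\pm=\prod_{l=1}^L(1\pm c_l),\qquad \kappa_-=A_-^2\min_i\|x_i\|^2,\qquad\kappa=A_+^2\max_i\|x_i\|^2 .$$

### 4.1 Smoothness

Normalisation gives upper bounds that do not depend on the size of the parameters.

**Proposition 4.2.** *There are constants $B,\beta>0$ such that, for all $i,z,\Delta,\theta,\theta'$,*
$$|f_i(z,\theta)-f_i(z,\theta')|\le B\|\hat\theta-\hat\theta'\|,\tag{2}$$
$$|f_i(z+\Delta,\theta)-f_i(z,\theta)-\langle\nabla_zf_i(z,\theta),\Delta\rangle|\le\frac{\beta A_+^2\|\Delta\|^2}{1+|f_i(z,\theta)|}.\tag{3}$$

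The denominator in (3) says that the network is nearly linear in $z$ wherever its output is large. This is why one learning rate will serve for all initialisations.

### 4.2 Regularity

Skip connections keep the first layer effective, whatever the later layers do.

**Proposition 4.3.** *For all $i,z,\theta$, one has $A_-\le\|\nabla_zf_i(z,\theta)\|\le A_+$.*

The first layer's contribution to the tangent kernel is
$$K_t(j,i)=\langle x_j,x_i\rangle\,\big\langle\nabla_zf_j(E_tx_j,\theta_t),\nabla_zf_i(E_tx_i,\theta_t)\big\rangle .$$
Its diagonal entries therefore lie in $[\kappa_-,\kappa]$ at all times.

### 4.3 Rotation

By (2), the later layers can interfere only by turning. Let $\phi_{k,t}$ be the angle between $\theta_{k,t}$ and $\theta_{k,t+1}$, and put
$$\phi_t=\Big(\sum_k\phi_{k,t}^2\Big)^{1/2},\qquad\rho=\min_k\|\theta_{k,0}\|.$$

**Proposition 4.4.** *Along every trajectory of (1), each $\|\theta_{k,t}\|$ is nondecreasing, and*
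$$\phi_{k,t}^2\le\log\frac{\|\theta_{k,t+1}\|^2}{\|\theta_{k,t}\|^2},\qquad\tan\phi_{k,t}\le\frac{B\alpha_t|\delta_t|}{\|\theta_{k,t}\|^2},\tag{4}$$
$$\sum_{t<T}\phi_t^2\le M\log\Big(1+\frac{B^2}{\rho^4}\sum_{t<T}\alpha_t^2\delta_t^2\Big).\tag{5}$$

## 5 Main theorem

An **admissible problem** consists of a finite MDP, an $(n,q)$-exploring sampler, and a normalised residual Q-network whose codes satisfy
$$A_+^2\,|\langle x_i,x_j\rangle|\le\mu:=\frac{(1-\gamma)q\kappa_-}{64}\qquad\text{for all }i\ne j.\tag{6}$$
Orthogonal codes of any lengths satisfy (6). These include one-hot codes and whitened linearly independent inputs (Example A.2).

**Theorem 5.1.** *For every admissible problem there are $\alpha_*,C>0$ with the following property. Let $(\alpha_t)$ be nonincreasing, with $\alpha_0\le\alpha_*$ and $\alpha_{t+n}\ge\alpha_t/2$. Then, from **every** initialisation and for every $T\ge1$,*
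$$\sum_{t<T}\alpha_t^2\,\mathbb E\|Q_t-Q^*\|_\infty^2\le C\bigg[\|Q_0-Q^*\|_\infty^2+\sigma^2\sum_{t<T}\alpha_t^3+\log\Big(1+\frac{1+\sigma^2\sum_{t<T}\alpha_t^2}{\rho^4}\Big)\bigg].\tag{7}$$
*Both $C$ and $1/\alpha_*$ are bounded by polynomials in $n$, $1/q$, $1/(1-\gamma)$, $\kappa$, $1/\kappa_-$, $B$, $\beta$, $M$ and $\|Q^*\|_\infty$.*

*Idea of proof.* Let $m$ be the current error. Over $n$ steps, the first layer reduces a smoothed version of $m^2$ by an amount of order $\mu\alpha m^2$ per step. The other layers increase it by at most
$$2Bm\phi\le\mu\alpha m^2+\frac{B^2\phi^2}{\mu\alpha}$$
per step. After multiplying by $\alpha$ and summing, the only contribution of these layers that remains is a multiple of $\sum\phi_t^2$. By (5), this is logarithmic in the quantity being bounded, so the inequality can be solved. The argument makes no use of the direction in which the weights turn. ∎

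**Corollary 5.2.** *Take an admissible problem, any initialisation and a constant learning rate $\alpha\le\alpha_*$.*

1. *The last iterate satisfies $\limsup_t\mathbb E\|Q_t-Q^*\|_\infty^2\le C'\sigma^2\alpha$, with $C'$ independent of $\alpha$ and the initialisation.*
2. *If $\sigma=0$, then $Q_t\to Q^*$ almost surely.*
3. *For large $T$, the choice $\alpha=T^{-1/3}$ gives $\frac1T\sum_{t<T}\mathbb E\|Q_t-Q^*\|_\infty^2=O(T^{-1/3}\log T)$.*

The errors in (7) are weighted by $\alpha_t^2$, where a tabular analysis would give $\alpha_t$. The next result shows that this cannot be avoided.

The **cycle problem** of scale $\eta>0$ has states $s\in\mathbb Z/5\mathbb Z$, one action, transitions $s\to s+1$ and zero rewards. Thus $Q^*=0$. The sampler follows the chain from state $0$. The codes $x_s$ are $\eta$ times the standard basis vectors of $\mathbb R^5$, and the network is
$$Q(s)=Ex_s+P\big(\langle\hat\theta,o_s\rangle\big),\qquad P(y)=2y^2+y-1,\qquad o_s=\big(\cos\tfrac{2\pi s}5,\sin\tfrac{2\pi s}5\big),$$
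with $\theta\in\mathbb R^2$. This problem is admissible, with $n=5$ and $q=1/5$.

**Theorem 5.3.** *For every $\gamma\in(0,1)$ there is $c_0>0$ such that the cycle problem of any scale $\eta$ has a nonempty open set of initialisations with the following property. For all nonincreasing learning rates,*
$$\|Q_T-Q^*\|_\infty\ge\tfrac12\qquad\text{whenever}\qquad\eta^4\sum_{t<T}\alpha_t^2\le c_0 .$$
*If $\theta$ is instead rescaled to its initial norm after every step, then the error bound holds for all $T$, provided $\eta^4\alpha_0^2\le c_0$.*

**Corollary 5.4.** *Let $\alpha_t$ decrease to zero with $\alpha_{t+1}/\alpha_t\to1$. The following are equivalent.*

1. *$\sum_t\alpha_t^2=\infty$.*
2. *For every admissible problem and initialisation,*
$$\frac{\sum_{t<T}\alpha_t^2\,\mathbb E\|Q_t-Q^*\|_\infty^2}{\sum_{t<T}\alpha_t^2}\longrightarrow0 .$$
3. *For every admissible problem and initialisation, $\liminf_t\|Q_t-Q^*\|_\infty=0$ almost surely.*

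For $\alpha_t=(t+1)^{-a}$ with $a>0$, convergence is thus guaranteed exactly when $a\le1/2$. It can fail throughout the Robbins–Monro range $1/2<a\le1$.

These results have a definite scope. Condition (6) forces the codes to be linearly independent, so the network is overparameterised. We prove convergence on a finite MDP and make no claim about unseen states. Also, $A_+/A_-$ can be exponential in depth, although it stays bounded when $c_l=O(1/L)$ and the $c_l$ are bounded away from $1$.

## 6 Practical implications

We report no experiments. The theorems do, however, bear on two common design choices.

### 6.1 Learning rates

Consider the cycle problem with $\eta=1$, a small constant rate $\alpha$, and an initialisation from Theorem 5.3. The number of steps with error at least $1/2$ is at least $c_0/\alpha^2$. By (7), it is also $O(1/\alpha^2)$. The transient therefore has length $\Theta(\alpha^{-2})$, compared with $\Theta(\alpha^{-1})$ for a table.

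During this transient, $\hat\theta$ completes at least of order $1/\alpha$ revolutions. Theorem 5.1 thus covers trajectories far from any fixed linearisation. It also covers problems whose mean differential equation has a stable periodic orbit, so its conclusion cannot be read off from that equation.

### 6.2 Projecting the weights

Resetting each $\|\theta_k\|$ after an update leaves the represented function unchanged. It nevertheless removes the convergence guarantee. On the cycle problem with a small constant rate, the plain algorithm converges by Corollary 5.2, while the projected algorithm can oscillate forever by Theorem 5.3. This agrees with the empirical finding of [17] that projection should be accompanied by an explicit learning rate schedule.

## 7 Discussion

Several questions remain. First, we prove last-iterate guarantees only for constant learning rates. With vanishing rates, (7) does not exclude increasingly rare bursts of error. Second, the rate in Corollary 5.2 is slower than the best tabular rates, and discarding the transient might improve it. Third, Proposition 4.4 needs updates orthogonal to the weights, which excludes momentum, Adam and weight decay. Fourth, it would be valuable to replace (6) by a structural assumption on the MDP that permits fewer parameters than states.

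## 8 Conclusion

We identified a class of deep residual networks on which unmodified off-policy Q-learning converges from every initialisation. Skip connections preserve the Bellman contraction through the first layer, and weight normalisation limits the total interference of the others. The second effect is of second order in the learning rate, so it guarantees convergence only when the rates are not square summable.

## Appendix A. Examples

**Example A.1 (Branches).** Let $\hat U,\hat V$ be trainable matrices divided by their Frobenius norms. Let $\varphi$ be a $C^2$ activation with $|\varphi'|\le1$. Let $h(\hat\theta,o)$ be any $C^2$ weight-normalised encoder, with arbitrary fixed gains. Since $\nu$ is $\varepsilon^{-1/2}$-Lipschitz, the branch
$$c\sqrt\varepsilon\,\hat V\varphi\big(\hat U\nu(z)+h(\hat\theta,o)\big)$$
satisfies Definition 4.1 for every $c\in[0,1)$.

**Example A.2 (Codes).** With one-hot codes, $E$ is an ordinary embedding layer. If the columns of an input matrix $X$ are linearly independent, the whitened matrix $X(X^\top X)^{-1/2}$ has orthonormal columns. Both choices satisfy (6) for every discount, depth and exploring sampler.

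**Example A.3 (Samplers).** Independent sampling from a distribution of full support is exploring with $n=1$. In a communicating MDP with state set $\mathcal S$, an $\epsilon$-greedy trajectory with fixed $\epsilon>0$ is exploring with $n=|\mathcal S|$. Indeed, each state can be reached by a path of fewer than $|\mathcal S|$ transitions. The probability of following that path and then taking a prescribed action has a positive lower bound, independent of the history.

**Example A.4 (Normalisation and (6) cannot be dropped).** Baird's example [4; 22, §11.2] can be written with seven uniformly sampled states, one action, zero rewards, and all transitions leading to state $7$. The model is
$$Q(s)=2w_s+w_8\quad(s\le6),\qquad Q(7)=w_7+2w_8 .$$
On the invariant plane $Q(1)=\dots=Q(6)$, the expected update multiplies $(Q(1),Q(7))^\top$ by
$$\mathrm{Id}+\frac\alpha7\begin{pmatrix}-10&12\gamma-2\\-12&17\gamma-5\end{pmatrix}.$$
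For $\gamma>15/17$ its trace exceeds $2$, so it is unstable for every $\alpha>0$.

This model can be read as orthogonal codes with one unnormalised shared weight. It can also be read as a network with zero branches and linearly independent codes that violate (6).

**Example A.5 (Contractivity cannot be dropped).** Take one pair, code $1$, $\gamma=0$ and $f(z)=z-2\sqrt\varepsilon\,\nu(z)$ on $\mathbb R$. This function has a nondegenerate local maximum at some $z_0$. For a deterministic reward $r>f(z_0)$, iteration (1) is gradient descent on $(r-f)^2/2$. That loss has a nondegenerate local minimum at $z_0$, which traps nearby iterates when the rate is small.

## Appendix B. Proofs

**Proof of Proposition 4.3.** The Jacobian of block $l$ is $J_l=I_l+J_l'$, with $\|J_l'\|\le c_l$. Since $I_l^\top$ is an isometry,
$$(1-c_l)\|v\|\le\|J_l^\top v\|\le(1+c_l)\|v\|.$$
Apply this to each factor of $\nabla_zf_i=J_1^\top\cdots J_L^\top$. ∎

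**Proof of Proposition 4.2.** The arguments $(\hat\theta,\nu(z))$ lie in a product of closed unit balls, and there are finitely many observations. On this compact convex set, all the $G_l$ and their first two derivatives are bounded by some $b$.

Replacing $\theta$ by $\theta'$ changes each block, at a fixed input, by at most $b\|\hat\theta-\hat\theta'\|$. The later blocks amplify this change by at most $A_+$. Hence (2) holds with $B=LbA_+$.

Each branch has norm at most $b$, so $|f_i|\le\|z^l\|+Lb$ for every $l$. Direct differentiation gives
$$\|D\nu(z)\|=O\big((1+\|z\|)^{-1}\big),\qquad\|D^2\nu(z)\|=O\big((1+\|z\|)^{-2}\big).$$
The second derivative of block $l$ in its input is therefore $O((1+\|z^{l-1}\|)^{-2})$, which is $O((1+|f_i|)^{-1})$. The Hessian of $f_i$ is a sum of $L$ terms, each containing one such second derivative and otherwise only bounded Jacobians. Thus
$$\|\nabla_z^2f_i\|\le\frac{b'}{1+|f_i|}$$
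for a constant $b'$.

Suppose $A_+\|\Delta\|\le(1+|f_i(z,\theta)|)/2$. Along the segment from $z$ to $z+\Delta$, the quantity $1+|f_i|$ is at least half its initial value. Taylor's theorem then bounds the remainder by $b'\|\Delta\|^2/(1+|f_i(z,\theta)|)$. In the opposite case the remainder is at most
$$2A_+\|\Delta\|\le\frac{4A_+^2\|\Delta\|^2}{1+|f_i(z,\theta)|}.$$
So (3) holds with $\beta=\max(4,b'/A_+^2)$. ∎

**Proof of Proposition 4.4.** The output is invariant under positive scaling of $\theta_k$, so its gradient in $\theta_k$ is orthogonal to $\theta_k$. By (2), this gradient has norm at most $B/\|\theta_k\|$. The increment $\Delta$ of $\theta_k$ at step $t$ therefore satisfies
$$\|\theta_{k,t+1}\|^2=\|\theta_{k,t}\|^2+\|\Delta\|^2,\qquad\|\Delta\|\le\frac{B\alpha_t|\delta_t|}{\|\theta_{k,t}\|}.$$
It follows that $\phi_{k,t}<\pi/2$, with
$$\tan\phi_{k,t}=\frac{\|\Delta\|}{\|\theta_{k,t}\|},\qquad\cos\phi_{k,t}=\frac{\|\theta_{k,t}\|}{\|\theta_{k,t+1}\|}.$$
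Integrating $\tan\phi\ge\phi$ gives $\phi^2\le-2\log\cos\phi$. This proves (4). To obtain (5), sum the first inequality of (4) over $t$ and $k$, and use
$$\|\theta_{k,T}\|^2\le\|\theta_{k,0}\|^2+\frac{B^2}{\|\theta_{k,0}\|^{2}}\sum_{t<T}\alpha_t^2\delta_t^2 .\qquad∎$$

Two lemmas lead to Theorem 5.1. Put
$$e_t=Q_t-Q^*,\qquad b_t=\kappa\alpha_t|\delta_t|,\qquad\xi_t=r_t+\gamma\max_aQ^*(s_t',a)-Q^*(i_t).$$
Given $\mathcal F_t$ and $i_t$, the noise $\xi_t$ has mean zero and variance at most $\sigma^2$. Since the maximum is $1$-Lipschitz,
$$|\delta_t-\xi_t+e_t(i_t)|\le\gamma\|e_t\|_\infty .\tag{8}$$

**Lemma B.1.** *One has $\|e_{t+1}-e_t\|_\infty\le b_t+B\phi_t$. Moreover,*
$$e_{t+1}(j)-e_t(j)=\alpha_t\delta_tK_t(j,i_t)+R_t(j)+W_t(j),$$
*where*
$$|R_t(j)|\le\min\Big(2b_t,\ \frac{\beta b_t^2}{1+|Q_t(j)|}\Big),\qquad|W_t(j)|\le B\phi_t .$$

*Proof.* First replace $E_t$ by $E_{t+1}$ with $\theta_t$ fixed. This changes $Ex_j$ by
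$$\Delta_j=\alpha_t\delta_t\langle x_{i_t},x_j\rangle\nabla_zf_{i_t}(E_tx_{i_t},\theta_t),$$
and $A_+\|\Delta_j\|\le b_t$. The output changes by at most $b_t$, and so does its linear part $\alpha_t\delta_tK_t(j,i_t)$. Their difference is $R_t(j)$, which is also bounded by (3).

Next replace $\theta_t$ by $\theta_{t+1}$. A chord is no longer than its arc, so (2) bounds the resulting change $W_t(j)$ by $B\phi_t$. ∎

As $\phi_t$ is bounded, Lemma B.1 and (8) show inductively that every $e_t$ has a finite second moment.

Choose $p\ge3$ such that
$$N^{2/p}\le2,\qquad\kappa\Big(\frac{1+\gamma}2\Big)^{p-1}\le\mu .$$
One can take $p=O\big((1-\gamma)^{-1}\log(\kappa/\mu)\big)$, because $N\le\kappa/\mu$. Let $\Phi(e)=\frac12\|e\|_p^2$, so that
$$\tfrac12\|e\|_\infty^2\le\Phi(e)\le\|e\|_\infty^2 .$$
We use the standard inequality [5, Example 5.11 and Lemma 5.7]
$$\Phi(e+\Delta)\le\Phi(e)+\langle\nabla\Phi(e),\Delta\rangle+\tfrac{p-1}2\|\Delta\|_p^2 .\tag{9}$$
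Finally, set
$$H=1+\|Q^*\|_\infty,\qquad\Gamma=p+2H\beta+5,\qquad\alpha_*=\frac{\mu}{50\,\Gamma n\kappa^2},\qquad\Psi_t=\mathbb E_t\sum_{u=t}^{t+n-1}\phi_u^2 .$$

**Lemma B.2.** *Under the hypotheses of Theorem 5.1, for every $t$,*
$$\mathbb E_t\Phi(e_{t+n})\le\Phi(e_t)-3\mu n\alpha_t\|e_t\|_\infty^2+12\Gamma n^2\kappa^2\sigma^2\alpha_t^2+\frac{2B^2}{\mu\alpha_t}\Psi_t .\tag{10}$$

*Proof.* Write $e=e_t$, $m=\|e\|_\infty$ and $\alpha=\alpha_t$. Sums over $u$ run from $t$ to $t+n-1$. In this range $\alpha/2\le\alpha_u\le\alpha$. Note also that $\mu\le\kappa$ and $n\kappa\alpha\le1/4$.

*Step 1: displacement.* Let $D=\sum_u(b_u+B\phi_u)$. By Lemma B.1, $\|e_u-e\|_\infty\le D$ for $t\le u\le t+n$. Thus (8) gives
$$\delta_u=\xi_u-e(i_u)+\zeta_u,\qquad|\zeta_u|\le\gamma m+2D .\tag{11}$$
Consequently,
$$D\le\kappa\alpha\sum_u|\xi_u|+2n\kappa\alpha(m+D)+B\sum_u\phi_u .$$
The coefficient of $D$ on the right is at most $1/2$. Absorb that term, square, and apply Cauchy–Schwarz to obtain
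$$\mathbb E_tD^2\le12n^2\kappa^2\alpha^2\sigma^2+48n^2\kappa^2\alpha^2m^2+12nB^2\Psi_t .\tag{12}$$

*Step 2: the gradient of $\Phi$.* Let $v=\nabla\Phi(e)$. Then $v_j=\pi_je(j)$, where $\pi_j=(|e(j)|/\|e\|_p)^{p-2}$, and we take $\pi=0$ if $e=0$. Hölder's inequality gives $\sum_j\pi_j\le N^{2/p}\le2$. Also $\langle v,e\rangle=\|e\|_p^2\ge m^2$. Hence
$$m\le\|v\|_1\le2m .$$
Let $\mathcal G=\{j:|e(j)|\ge(1+\gamma)m/2\}$. For $j\notin\mathcal G$, the choice of $p$ gives $|v_j|\le(\mu/\kappa)\|v\|_1$. Since $N\mu/\kappa\le Nq/64\le1/2$, we have
$$\sum_{j\in\mathcal G}|v_j|\ge\tfrac12\|v\|_1 .$$

*Step 3: the first layer.* The term $\xi_u\sum_jv_jK_u(j,i_u)$ has mean zero given $\mathcal F_u$ and $i_u$. It remains to bound
$$X_u=(\delta_u-\xi_u)\sum_jv_jK_u(j,i_u).$$
Write $i=i_u$. By (11), the summand with $j=i$ is at most
$$K_u(i,i)\,|v_i|\,\big(\gamma m-|e(i)|\big)+2\kappa|v_i|D .$$
The first term here is at most $-\frac12(1-\gamma)\kappa_-m|v_i|$ if $i\in\mathcal G$, and at most $\mu m\|v\|_1$ otherwise. By (6), each summand with $j\ne i$ is at most $\mu|v_j|(2m+2D)$. Therefore
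$$X_u\le-\tfrac12(1-\gamma)\kappa_-m\,|v_{i_u}|\,\mathbf 1\{i_u\in\mathcal G\}+3\mu m\|v\|_1+2\kappa\|v\|_1D .$$

Both $v$ and $\mathcal G$ are $\mathcal F_t$-measurable. Definition 2.1 and Step 2 give
$$\mathbb E_t\sum_u\alpha_u|v_{i_u}|\mathbf 1\{i_u\in\mathcal G\}\ge\tfrac14qn\alpha\|v\|_1 .$$
Since $(1-\gamma)q\kappa_-/8=8\mu$, we conclude that
$$\begin{aligned}\mathbb E_t\sum_u\alpha_uX_u&\le-5\mu n\alpha m^2+4n\kappa\alpha m\,\mathbb E_tD\\&\le-5\mu n\alpha m^2+2n^2\kappa^2\alpha^2m^2+2\,\mathbb E_tD^2 .\end{aligned}\tag{13}$$

*Step 4: curvature and interference.* For each $u$, we have $|e(j)|\le H(1+|Q_u(j)|)+D$. The two bounds on $R_u$ then give
$$|e(j)|\,|R_u(j)|\le H\beta b_u^2+2Db_u .$$
Multiply by $\pi_j$ and sum over $j$ and $u$:
$$\sum_u\langle v,R_u\rangle\le(2H\beta+4)D^2 .\tag{14}$$
For the interference,
$$\sum_u\langle v,W_u\rangle\le2mB\sum_u\phi_u\le\mu n\alpha m^2+\frac{B^2}{\mu\alpha}\sum_u\phi_u^2 .\tag{15}$$

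*Step 5: combination.* Apply (9) with $\Delta=e_{t+n}-e$. Its quadratic term is at most $(p-1)D^2$. Together with (13)–(15), this yields
$$\mathbb E_t\Phi(e_{t+n})\le\Phi(e)-4\mu n\alpha m^2+2n^2\kappa^2\alpha^2m^2+\frac{B^2\Psi_t}{\mu\alpha}+\Gamma\,\mathbb E_tD^2 .$$
Now insert (12). The condition $\alpha\le\alpha_*$ implies
$$(2+48\Gamma)n^2\kappa^2\alpha^2\le\mu n\alpha,\qquad12\Gamma n\le\frac1{\mu\alpha},$$
and (10) follows. ∎

**Proof of Theorem 5.1.** Suppose first that $n$ divides $T$. Let $S$ be the left side of (7), which is finite, and let $V=\mathbb E\sum_{t<T}\phi_t^2$.

Multiply (10) by $\alpha_t$, take expectations, and sum over $t=0,n,\dots,T-n$. Since $\alpha_{t+n}\le\alpha_t$ and $\Phi\ge0$, the terms in $\Phi$ telescope. We get
$$3\mu n\sum_{t<T,\ n\mid t}\alpha_t^2\,\mathbb E\|e_t\|_\infty^2\le\alpha_0\|e_0\|_\infty^2+12\Gamma n^2\kappa^2\sigma^2\sum_{t<T}\alpha_t^3+\frac{2B^2}\mu V .$$
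Within each window, $\|e_u\|_\infty^2\le2\|e_t\|_\infty^2+2D^2$. Using (12) and $\alpha_t\le\alpha_*$, we obtain
$$S\le U+C_1V,\qquad U=C_1\Big(\|e_0\|_\infty^2+\sigma^2\sum_{t<T}\alpha_t^3\Big),$$
where $C_1$ is polynomial in the quantities listed in the theorem.

By (8), $\mathbb E\delta_t^2\le2\sigma^2+8\,\mathbb E\|e_t\|_\infty^2$. Inequality (5) and Jensen's inequality therefore give
$$S\le U+C_2\log(1+y_1+y_2S),$$
where
$$C_2=C_1M,\qquad y_1=\frac{2B^2\sigma^2}{\rho^4}\sum_{t<T}\alpha_t^2,\qquad y_2=\frac{8B^2}{\rho^4}.$$
Observe that
$$1+y_1+y_2S\le(1+y_1+2C_2y_2)\Big(1+\frac S{2C_2}\Big).$$
Take logarithms and use $\log(1+y)\le y$ on the second factor. This gives
$$S\le2U+2C_2\log(1+y_1+2C_2y_2).$$
Since $\log(1+cy)\le c\log(1+y)$ for $c\ge1$, this proves (7).

For general $T$, round up to a multiple of $n$. The rates are nonincreasing, so each sum on the right of (7) grows by a factor of at most $n$. ∎

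**Proof of Corollary 5.2.** If $\sigma=0$, then (7) gives $\mathbb E\sum_t\|e_t\|_\infty^2<\infty$, which proves part 2. Part 3 follows by dividing (7) by $\alpha^2T$.

For part 1, (10) and $\Phi(e)\le\|e\|_\infty^2$ give
$$\mathbb E\Phi(e_{t+n})\le(1-3\mu n\alpha)\,\mathbb E\Phi(e_t)+12\Gamma n^2\kappa^2\sigma^2\alpha^2+\frac{2B^2}{\mu\alpha}\mathbb E\Psi_t ,\tag{16}$$
with $0<3\mu n\alpha<1$. The angles are bounded, so $\sup_t\mathbb E\Phi(e_t)<\infty$. Hence $\sup_t\mathbb E\delta_t^2<\infty$.

Fix $k$. On the event that $\|\theta_{k,t}\|$ stays bounded, the first inequality in (4) gives $\phi_{k,t}\to0$. On the complementary event the norm tends to infinity, and the second inequality gives $\phi_{k,t}\to0$ in probability. Bounded convergence yields $\mathbb E\Psi_t\to0$. Taking upper limits in (16), we find
$$\limsup_t\mathbb E\|e_t\|_\infty^2\le\frac{8\Gamma n\kappa^2}{\mu}\,\sigma^2\alpha .\qquad∎$$

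**Proof of Theorem 5.3.** Write $\hat\theta=(\cos\psi,\sin\psi)$ and $z_s=Ex_s$. Then $Q(s)=z_s+g_s(\psi)$, where
$$g_s(\psi)=\sum_{j=1}^2\cos\big(j(\psi-2\pi s/5)\big).$$
Put $h_t=\eta^2\alpha_t$, $\tau=1/(\eta^2\|\theta\|^2)$ and $\delta(s)=\gamma Q(s+1)-Q(s)$. A step at state $s$ is exactly
$$z_s\leftarrow z_s+h\delta(s),\qquad\psi\leftarrow\psi+\arctan\big(h\tau\delta(s)g_s'(\psi)\big),\qquad\tau\leftarrow\frac{\tau}{1+\big(h\tau\delta(s)g_s'(\psi)\big)^2}.\tag{17}$$

*Step 1: the averaged equation.* To first order in $h$, a sweep of five steps follows the system
$$\dot z_s=\delta(s),\qquad\dot\psi=\tau\sum_s\delta(s)g_s'(\psi),$$
with $\tau$ fixed. Let $\varpi=e^{2\pi\mathrm i/5}$. Define rotating Fourier coordinates $Y=(w_0,w_1,w_2)\in\mathbb R\times\mathbb C^2$ by
$$Q(s)=w_0+\sum_{j=1}^2\operatorname{Re}\big(w_je^{\mathrm ij\psi}\varpi^{-js}\big).$$
Set $\lambda_j=1-\gamma\varpi^{-j}$. For $j=1,2$, both $\operatorname{Re}\lambda_j$ and $\operatorname{Im}\lambda_j$ are positive. We have
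$$\delta(s)=-(1-\gamma)w_0-\sum_j\operatorname{Re}\big(\lambda_jw_je^{\mathrm ij\psi}\varpi^{-js}\big),\qquad g_s'(\psi)=\sum_j\operatorname{Re}\big(\mathrm ije^{\mathrm ij\psi}\varpi^{-js}\big).$$
Orthogonality of the Fourier modes turns the system into
$$\dot w_0=-(1-\gamma)w_0,\qquad\dot w_j=-\lambda_jw_j+\mathrm ij\dot\psi\,(1-w_j),\qquad\dot\psi=-\frac{5\tau}2\sum_{j=1}^2j\operatorname{Im}(\lambda_jw_j).\tag{18}$$
After substitution for $\dot\psi$, this is an autonomous equation for $Y$.

*Step 2: a stable rotating solution.* Let $\Lambda=\sum_{j=1}^2j\operatorname{Im}\lambda_j$. For large negative $\Omega$, define
$$w_0^*=0,\qquad w_j^*=\frac{\mathrm ij\Omega}{\lambda_j+\mathrm ij\Omega},\qquad\tau_*=\frac{-2\Omega}{5\sum_jj\operatorname{Im}(\lambda_jw_j^*)} .$$
As $\Omega\to-\infty$, we have $w_j^*\to1$ and $5\tau_*/(2|\Omega|)\to1/\Lambda$. In particular $\tau_*>0$. For $\tau=\tau_*$, the point $Y_*$ is an equilibrium of (18) at which $\dot\psi=\Omega$.

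The coordinate $w_0$ is decoupled and stable. The linearisation in the other coordinates is
$$\dot y_j=-(\lambda_j+\mathrm ij\Omega)y_j+\chi_j\sum_{l=1}^2l\operatorname{Im}(\lambda_ly_l),\qquad\chi_j=-\frac{5\tau_*}2\,\frac{\mathrm ij\lambda_j}{\lambda_j+\mathrm ij\Omega}\longrightarrow\frac{\lambda_j}\Lambda .$$
In the coordinates $(y_1,y_2,\bar y_1,\bar y_2)$, its matrix is $-\mathrm i\Omega\operatorname{diag}(1,2,-1,-2)$ plus a matrix that stays bounded as $\Omega\to-\infty$. The four leading entries are distinct. First-order perturbation of simple eigenvalues therefore shows that the eigenvalues equal the diagonal entries up to $O(1/|\Omega|)$. Their real parts converge to
$$\operatorname{Re}\Big(-\lambda_j+\frac{j\lambda_j^2}{2\mathrm i\Lambda}\Big)=-\operatorname{Re}\lambda_j\,\Big(1-\frac{j\operatorname{Im}\lambda_j}\Lambda\Big),\qquad j=1,2 .$$
These limits are negative, because both summands of $\Lambda$ are positive.

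Fix $\Omega$ so that all eigenvalues have negative real part and $|w_1^*|,|w_2^*|>1/2$. Let $F$ be the vector field for $Y$ at $\tau=\tau_*$. The Lyapunov equation for the linearisation supplies an inner-product norm $|\cdot|_*$ and constants $c,r>0$ such that, for all sufficiently small $h>0$,
$$|Y+hF(Y)-Y_*|_*\le(1-ch)\,|Y-Y_*|_*\qquad\text{whenever }|Y-Y_*|_*\le r .\tag{19}$$
Shrink $r$ so that $|w_1|,|w_2|\ge1/2$ and $\dot\psi\le\Omega/2$ on this ball. There, Parseval's identity gives
$$\|Q\|_\infty^2\ge\tfrac12\big(|w_1|^2+|w_2|^2\big)\ge\tfrac14 .$$

*Step 3: the iterates stay in the ball.* Let $d_t=|Y_t-Y_*|_*$. The conditions $d_0<r/2$ and $|\tau_0-\tau_*|<c_0$ define a nonempty open set of initialisations. Suppose $T\ge1$ and $\sum_{t<T}h_t^2\le c_0\le1$. Then $h_0\le\sqrt{c_0}$ and $\tau_t\le\tau_*+1$.

The update (17) and the change of coordinates are smooth and periodic in $\psi$. So there is a constant $C_3$, independent of $\eta$, $c_0$ and the rates, with the following two properties.

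- A step starting in the ball changes $Y$ by at most $C_3h_t$ and $\tau$ by at most $C_3h_t^2$.
- A sweep that starts at a multiple $t$ of $5$ and stays in the ball satisfies
$$|Y_{t+5}-Y_t-h_tF(Y_t)|_*\le C_3h_t\big(h_t+|\tau_t-\tau_*|\big)+C_3(h_t-h_{t+5}).\tag{20}$$

Choose $c_0$ so small that (19) holds for $h\le\sqrt{c_0}$, and
$$6C_3\sqrt{c_0}\le\frac r2,\qquad C_3\big(\sqrt{c_0}+(1+C_3)c_0\big)\le\frac{cr}2 .$$

We claim that for each multiple $t\le T$ of $5$, all iterates up to time $t$ lie in the ball, and
$$d_t\le\frac r2+C_3(h_0-h_t).$$
This is true at $t=0$. If it is true at $t$, then the next five iterates lie within $r/2+6C_3h_0\le r$ of $Y_*$. Also $|\tau_t-\tau_*|\le(1+C_3)c_0$. By (19) and (20),
$$d_{t+5}\le(1-ch_t)d_t+\frac{cr}2h_t+C_3(h_t-h_{t+5})\le\frac r2+C_3(h_0-h_{t+5}).$$
This proves the claim. It also shows that $Y_T$ lies in the ball, so $\|Q_T\|_\infty\ge1/2$.

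For a constant rate $h$, the same expansion shows that each sweep changes $\psi$ by $h\big(\dot\psi+O(\sqrt{c_0})\big)$. For small $c_0$ this is at most $h\Omega/4$, which gives the count of revolutions in Section 6.1.

If $\theta$ is rescaled after every step, the first two updates in (17) are unchanged and $\tau_t=\tau_0$. The bound on $\sum h_t^2$ was used only to control $h_0$ and $\tau_t$. The induction therefore continues for all time whenever $h_0^2\le c_0$. ∎

**Proof of Corollary 5.4.** Assume statement 1. The conditions on the rates in Theorem 5.1 hold from some time $T_0$ onwards. At that time $\mathbb E\|e_{T_0}\|_\infty^2<\infty$, and every $\|\theta_{k,T_0}\|$ is at least $\rho$. Starting the proof of Theorem 5.1 at $T_0$ gives
$$\sum_{t<T}\alpha_t^2\,\mathbb E\|e_t\|_\infty^2=O\Big(1+\sum_{t<T}\alpha_t^3+\log\Big(1+\sum_{t<T}\alpha_t^2\Big)\Big).$$
Since $\alpha_t\to0$ and $\sum\alpha_t^2=\infty$, the right side is $o(\sum_{t<T}\alpha_t^2)$. This is statement 2.

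Statement 2 implies $\liminf_t\mathbb E\|e_t\|_\infty^2=0$, and Fatou's lemma then gives statement 3.

Finally, suppose $\sum_t\alpha_t^2<\infty$. Choose $\eta$ with $\eta^4\sum_t\alpha_t^2\le c_0$. Theorem 5.3 provides an admissible problem and an initialisation for which $\|e_t\|_\infty\ge1/2$ for all $t$. Thus statement 3 implies statement 1. ∎
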